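\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}

\newcommand{\M}{\mathcal{M}}
\newcommand{\BR}{\mathsf{BackReach}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\nullv}{\mathtt{undef}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{#1.}\ }

\title{Parameterized Verification of Data-Aware BPMN with Keys and Disequality Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Backward reachability is known to terminate on data-aware BPMN processes (DABs) that have an acyclic catalog, use multiset insertion, and never compare two repository tuples, provided that the property does not compare them either. We prove termination for the larger class of acyclic \emph{equality-local} DABs. Here locality constrains equality tests, assignments and bulk updates, but not disequalities in guards. The class admits set insertion with arbitrary keys, disequality joins among any number of tuples, and properties with arbitrary joins. Negated repository atoms remain excluded. Safety for this class is $\FF_{\omega^\omega}$-complete. For fixed $k\ge1$, it is $\FF_{\omega^{k+1}}$-complete when each repository tuple gives access to at most $k$ values of infinite type. The lower bounds already hold for the earlier class once a single unary relation uses set insertion, whereas with multiset insertion that class is only Ackermannian.
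\end{abstract}

\section{Introduction}

A business process that reads and writes a database should be correct whatever background data it is deployed on. This parameterized verification problem has been studied for artifact systems~\cite{DLV16,verifas} and for their array-based counterpart, relational artifact systems (RAS)~\cite{RAS}. Calvanese, Ghilardi, Gianola, Montali and Rivkin~\cite{BPM19,multi} carried it over to BPMN. In their model, called DAB, a process works on case variables, a read-only \emph{catalog}, and an unbounded read-write \emph{repository}. They give a sound and complete backward reachability procedure, $\BR$. Their main termination result~\cite[Theorem~3]{BPM19} assumes that the catalog is acyclic, that insertion has multiset semantics, and that both the process and the property are local, in the sense that they never relate two repository tuples.

Locality leaves out a basic feature of databases. An insertion into a relation with a key compares the new tuple with all stored ones, and set insertion is excluded from the termination theorem for this reason. The other known decidable classes do not fill the gap. Tree-like RAS~\cite{RAS} may compare tuples, but their updatable relations have a single data component. The artifact relations of~\cite{DLV16} are sets, but they have neither keys nor bulk updates, and a service preserves only the read-only inputs of its task. Later work has supplied a concrete language and a verifier~\cite{delta}, and richer actions handled through invariants~\cite{RAB}. Unrestricted comparison is out of reach: coverability is undecidable for Petri nets whose tokens carry pairs of values~\cite{Lasota16}, as is reachability for networks of two-register threads with fresh values and two shared registers~\cite{Abdulla26}.

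We therefore ask: \emph{which comparisons between repository tuples can be allowed, on arbitrary acyclic schemas, without losing termination?}

Our \emph{first contribution} is a termination theorem for acyclic \emph{equality-local} DABs (Theorem~\ref{thm:term}). This class contains the local DABs of~\cite{BPM19}, in the reading made precise in Section~\ref{sec:class}. It also allows arbitrary keys, guards that join tuples by disequalities, unrestricted joins in the guards of steps that cannot be repeated, and unrestricted joins in properties. Two conventions apply throughout: repository atoms are never negated, and the fixpoint test does not count unused array positions. The proof uses an order in which a state grows by gaining tuples and also by \emph{losing coincidences} between values.

Our \emph{second contribution} is the exact complexity of safety for this class (Theorem~\ref{thm:compl}). It is $\FF_{\omega^{k+1}}$-complete for repositories of fixed width $k\ge1$, and $\FF_{\omega^\omega}$-complete in general. Hardness needs only a local DAB and one unary relation with set insertion. Local multiset DABs are Ackermannian, so keys cannot be compiled into them by any multiply-recursive translation. This contrasts with broadcast register networks, where disequality tests on received values can be removed by duplicating agents~\cite{GMW24}.

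Several tools come from earlier work. The termination argument follows the scheme of well-structured transition systems~\cite{FS01}. Describing a tuple by its isomorphism type comes from~\cite{DLV16,verifas,RAS}, and freezing the variables of a property resembles the elimination of global variables in~\cite{DLV16}. That our order on tables is a well-quasi-order can also be derived from the Noetherianity of polynomial rings up to symmetry~\cite{Cohen67,HS12}. We need a quantitative version, which we obtain by combining the greedy step of the sunflower lemma~\cite{ER60} with the method of residuals~\cite{SS11}. The lower bound uses the technique of weakly computing a large budget and then inverting the computation~\cite{Schnoebelen10}, which has been applied to data nets~\cite{Rosa17} and nested counters~\cite{BS26}. The new difficulty is to store a nested structure without any equality test between tuples.

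\section{Data-aware BPMN}

We recall the model of~\cite{BPM19} in the functional form~\cite{RAS} on which $\BR$ operates.

\subsection{The Data Schema}

A data schema consists of typed catalog relations, repository relations and case variables. Each catalog relation has a one-column primary key with its own id type. Primitive types are either infinite, or finite and given by enumeration. Id types count as infinite.

The catalog determines a signature $\Sigma$. It has one sort for each type, and one unary function for each non-key catalog attribute, which maps a key to the value of that attribute. Its constants are $\nullv$ in every sort, the elements of the finite types, and the objects named in the process or the property. A \emph{catalog instance} is a finite $\Sigma$-structure in which distinct constants denote distinct elements, every element of a finite type is a constant, and $f(x)=\nullv$ holds exactly when $x=\nullv$. User inputs are elements of this structure too. Finiteness is harmless, since a finite run uses finitely many values and safety quantifies over all instances.

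Substructures of instances are instances. As all functions are unary, instances can also be \emph{glued}: if two of them intersect in a common substructure, their union is an instance.

The catalog is \emph{acyclic} if its foreign keys form no cycle. Only finitely many terms can then be built from a variable. The \emph{width} of a repository relation is the number of terms of infinite type that can be built from its attributes. The width of a DAB is the maximum over its repository relations. For an empty catalog, this is the largest number of attributes of infinite type in one relation.

\subsection{Tasks and Their Impact on Data}

A DAB $\M$ attaches conditions and update specifications to a block-structured BPMN process. An update specification has a precondition, which is a union of conjunctive queries with filters, and an effect of type insert\&set, delete\&set or conditional update. We treat a nonatomic task as two atomic tasks that pass their binding through additional case variables. All conditions below refer to this expansion.

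Equalities and catalog atoms may be negated. The grammar of~\cite{BPM19} also lists negated repository atoms. These quantify universally over the repository, fall outside the existential format of RAS, and do not occur in the local class. We exclude them. For the same reason, filters of conditional updates are quantifier-free over $\Sigma$.

A \emph{control state} assigns a lifecycle state to every block. The process can be presented as a finite \emph{control graph} on these states, whose edges are rules.

\begin{definition}\label{def:rule}
A \emph{rule} has tuple variables $t_1,\dots,t_m$, each ranging over a repository relation, and input variables. The \emph{variables of the rule} are the case variables, the attributes $t_i.a$, and the inputs. Its \emph{guard} is a conjunction of equalities and disequalities between terms over these variables. Its effect assigns a term to every case variable, possibly the variable itself, and does one of the following.
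\begin{compactitem}
\item It optionally deletes $t_1$, and then optionally inserts a tuple $\bar u$ of terms into a relation $R$. The insertion first removes every tuple $v$ of $R$ that satisfies an \emph{overwriting condition}, which is a positive Boolean combination of equalities.
\item It performs a \emph{conditional update} of a relation $R$. Each tuple $v$ of $R$ is passed through a decision tree whose tests are equalities, and is replaced by the tuple of terms at the leaf it reaches.
\end{compactitem}
Terms in the overwriting condition and in the decision tree may use the attributes of the \emph{scanned tuple} $v$ as well as the variables of the rule.
\end{definition}

The overwriting condition is $\mathit{false}$ for multiset insertion, and $\bigwedge_{a\in K}v.a=u_a$ for set insertion with key $K$. Each relation may use its own semantics. As in~\cite{BPM19}, keys are enforced upon insertion, and conditional updates act tuple by tuple.

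To obtain rules, replace a catalog atom $R(y_0,\dots,y_n)$ by $y_0\ne\nullv\land\bigwedge_i y_i=f_i(y_0)$. Replace a repository atom $R(\bar y)$ by a tuple variable equated with $\bar y$, and split disjunctions. Deleting $\bar u$ from $R$ contributes the atom $R(\bar u)$, unless it is already present. The resulting graph has size elementary in that of $\M$.

\begin{example}\label{ex:hiring}
The hiring process of~\cite{BPM19} repeatedly inserts tuples into $\rel{Application}(\rel{Jcid},\rel{Uid},\rel{Score},\rel{Eligible})$. We modify it in two ways. First, $\rel{Uid}$ becomes a key, so that a new application replaces the previous one by the same user. Second, a repeatable task schedules joint interviews. Its precondition is
\[
\rel{Application}(j,u,s,e)\land\rel{Application}(j',u',s',e')\land u\ne u',
\]
and it inserts $(u,u')$ into $\rel{Interview}(\rel{First},\rel{Second})$.
\end{example}

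\subsection{Execution Semantics}

A \emph{snapshot} consists of a catalog instance, a control state, values for the case variables, and a finite multiset of tuples for each repository relation. We distinguish different occurrences of the same tuple. An initial snapshot has an arbitrary catalog instance, the initial control state, undefined case variables and an empty repository.

A rule leaving the current control state may fire under any valuation that satisfies its guard, gives the case variables their current values, and maps the $t_i$ to stored tuples, not necessarily distinct. We say that these tuples are \emph{selected}. We write $s\to u$ if $u$ arises from $s$ by possibly enlarging the catalog instance and then firing a rule. Since guards and effects are quantifier-free, a sequence of such steps is an ordinary run over its last catalog instance.

\section{Parameterized Verification of Safety Properties}

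\subsection{Backward Reachability}

A \emph{property} is a union of conjunctive queries with filters over the data and the control state, again without negated repository atoms. It describes the undesired snapshots. The DAB is \emph{unsafe} if, for some catalog instance, such a snapshot is reachable. We represent the property by finitely many \emph{target rules}, which have no effect and are not edges of the control graph.

Let $B_0$ be the set of snapshots in which a target rule can fire, possibly after enlarging the catalog instance, and let
\[
B_{n+1}=B_n\cup\{s\mid s\to u\text{ for some }u\in B_n\}.
\]
By computing preimages and eliminating data quantifiers~\cite{RAS}, $\BR$ obtains formulae that describe $B_0,B_1,\dots$. It answers \emph{unsafe} when $B_n$ contains an initial snapshot, and otherwise answers \emph{safe} when $B_{n+1}=B_n$. Both tests are understood on snapshots, so the unused positions of an array encoding are not counted (see Remark~\ref{rem:arrays}). Lemma~\ref{lem:small} gives a direct implementation of the tests.

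\subsection{Local and Equality-Local DABs}\label{sec:class}

A query is \emph{separated} if each disjunct has the form $\chi\land R(\bar y)\land\xi$, with all three parts optional. Here $\chi$ and $\xi$ do not mention the repository, and $R(\bar y)\land\xi$ contains no case variable and no variable of $\chi$. A DAB is \emph{local} if each update specification is of one of the following kinds.
\begin{compactdesc}
\item[(L1)] An insert\&set or set rule whose precondition does not mention the repository.
\item[(L2)] A set or delete\&set rule that has a separated precondition and assigns all case variables. The assigned values are constants or variables of $R(\bar y)\land\xi$, and the deleted tuple, if any, is $\bar y$.
\item[(L3)] A conditional update whose precondition does not mention the repository and whose effect uses only the scanned tuple and constants.
\end{compactdesc}
Theorem~3 of~\cite{BPM19} states termination for acyclic local DABs with multiset insertion and separated properties. The second sentence of (L2) is not explicit in that statement, but it reflects the locality principle explained there. Without it, $\chi$ could carry old case values across a load from the repository, and safety would be undecidable (Appendix~\ref{app:undec}).

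We now relax these conditions. A rule is \emph{one-shot} if it is a target rule or lies on no cycle of the control graph. A variable of a rule is \emph{frozen} if the rule is one-shot, or if it is a case variable that only one-shot rules modify. Attributes of a scanned tuple are never frozen. A term contains at most one variable. It is \emph{neutral} if it is ground, has finite type, or has a frozen variable.

A \emph{grouping} partitions the case variables, and the attributes of each repository relation, into \emph{groups}. The \emph{origins} of a rule are the groups of case variables and the groups of attributes of each $t_i$.

\begin{definition}\label{def:eqlocal}
A DAB is \emph{equality-local} if there is a grouping for which the variables of every rule can be partitioned into \emph{zones} as follows. Each origin lies within one zone, and no zone contains two origins. Each group of the scanned tuple counts as a further zone. Call a set of terms \emph{confined} if the variables of its non-neutral members lie in a single zone. Then:
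\begin{compactdesc}
\item[(E1)] the two sides of each equality in the guard form a confined set;
\item[(E2)] the terms assigned to any one group of case variables form a confined set, and so do the terms in any one group of the inserted tuple;
\item[(E3)] in a conditional update, the two sides of each test form a confined set, and so do the terms that a leaf assigns to any one group.
\end{compactdesc}
\end{definition}

Nothing is required of disequalities in guards or of overwriting conditions. One-shot rules satisfy (E1) and (E2) automatically, so nothing is required of the property either.

Every local DAB is equality-local, under either insertion semantics. Take the coarsest grouping. For (L1), (L3) and gateway conditions, put all variables of the rule into one zone. For (L2), use one zone for the case variables and $\chi$, and another for $R(\bar y)\land\xi$. With this choice the disequalities are confined as well.

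\begin{example}
The process of Example~\ref{ex:hiring} is equality-local. Make $\rel{First}$ and $\rel{Second}$ separate groups, and otherwise use the coarsest grouping. In the interview task, each selected application has its own zone, and the only literal that connects them is $u\ne u'$. The property
\[
\rel{Interview}(u,u')\land\rel{Application}(j,u,s,\mathtt{false})
\]
describes an interview whose first candidate is ineligible. It is not separated, but it is covered by the results below.
\end{example}

\subsection{Verification Results}

Full proofs are in the appendices.

\begin{theorem}\label{thm:term}
Let $\M$ be an acyclic equality-local DAB in which each repository relation uses multiset insertion or set insertion with an arbitrary key. For every property (without negated repository atoms), the chain $B_0\subseteq B_1\subseteq\cdots$ stabilizes. Hence $\BR$ terminates and decides safety.
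\end{theorem}

Intuitively, a coincidence between values from different groups never helps a repeatable step. It can only falsify a disequality or cause a tuple to be overwritten. A snapshot with fewer coincidences can therefore imitate one with more. The one-shot rules and the property involve boundedly many values, which can be fixed in advance.

We measure complexity by the fast-growing classes $\FF_\beta$ of~\cite{Schmitz16}, with their usual reductions. The class $\FF_\omega$ is Ackermannian time, and $\FF_{\omega^\omega}$ is hyper-Ackermannian time.

\begin{theorem}\label{thm:compl}
Safety of acyclic equality-local DABs is $\FF_{\omega^\omega}$-complete. For every fixed $k\ge1$, it is $\FF_{\omega^{k+1}}$-complete for those of width at most $k$.

The lower bounds hold for local DABs with an empty catalog and a separated property, in which one unary relation uses set insertion and all others use multiset insertion. The $\FF_{\omega^\omega}$ lower bound also holds for local DABs in which all relations use set insertion.
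\end{theorem}

For comparison, we record the complexity of the earlier class. For separated properties it is essentially implicit in~\cite{RAS,Schnoebelen10}.

\begin{proposition}\label{prop:ack}
Safety of acyclic local DABs with multiset insertion is $\FF_\omega$-complete.
\end{proposition}

The hierarchy of the classes $\FF_\beta$ is strict~\cite{Schmitz16}. Thus no multiply-recursive reduction eliminates keys from acyclic local DABs.

Finally, neither of the first two conditions of Definition~\ref{def:eqlocal} can be omitted. The proof adapts the familiar encoding of counters by chains of pairs (cf.~\cite{Lasota16}).

\begin{proposition}\label{prop:undec}
If either (E1) or (E2) is dropped, safety is undecidable, even with an empty catalog and a single binary relation with multiset insertion.
\end{proposition}

\begin{remark}\label{rem:arrays}
An array encoding may count unused positions. These then behave as tuples of a nullary relation, consumed by insertions and produced by deletions. Definition~\ref{def:rule} covers such rules, so Theorem~\ref{thm:term} still applies, provided that the positions of \emph{overwritten} tuples are retired. We claim nothing for an encoding that both counts and recycles those positions, because there the appearance of a free position reveals an equality.
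\end{remark}

\section{Conclusion and Discussion}

For acyclic equality-local DABs, backward reachability terminates in the presence of keys, disequality joins and non-separated properties. The worst-case complexity is determined by the width of the repository.

For modeling, the condition is syntactic. Once a grouping is chosen, one links the variables that must share a zone and checks that no connected component contains two origins.

On the foundational side, our class is incomparable with tree-like RAS~\cite{RAS}, which allow repeated equality joins on narrow relations. A common generalization would be useful for processes with several cases~\cite{multi}. Our lower bounds use conditional updates to clear relations, and we leave open the complexity without them.

We have not run experiments. The theorems concern the worst case, and the practical cost of keys for an SMT-based checker remains to be measured.

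\appendix

\section{Termination and Upper Bounds}

Fix an acyclic equality-local DAB and a property, of total size $N$. Let $m$ bound the number of tuple variables in a rule.

\subsection{Small Witnesses}

\begin{lemma}\label{lem:small}
The set $B_n$ is closed under adding tuples and enlarging the catalog instance. Every $s\in B_n$ remains in $B_n$ when restricted to some set of at most $m(n+1)$ tuples and to the instance generated by the remaining values. Both tests of $\BR$ at iteration $n$ can be performed in time elementary in $N+n$.
\end{lemma}

\begin{proof}
Take a run witnessing $s\in B_n$, and follow each tuple through the conditional updates. What a step does to an unselected tuple depends only on that tuple and on the valuation. So tuples that are never selected can be added or removed freely. The at most $n$ steps and the target rule select at most $m(n+1)$ tuples.

Shrinking the catalog instance is harmless, since a step may enlarge it again. To enlarge it, rename apart the elements introduced by the run and glue.

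Consequently, both tests need only examine snapshots with at most $m(n+2)$ tuples whose instance is generated by their values. By acyclicity, these snapshots, and the parts of the instances generated along runs of length at most $n+1$, have size elementary in $N+n$. They can be enumerated up to isomorphism. \qed
\end{proof}

\subsection{Monotonicity}

An \emph{anchored snapshot} is a snapshot together with a tuple of elements called \emph{anchors}. There is one anchor for each case variable, and one for each variable of each one-shot rule. We write $\gen{\bar a}$ for the substructure generated by $\bar a$, the anchors and the constants, and $P$ for the one generated by the anchors and constants alone.

An \emph{anchored step} keeps the anchors and uses a valuation that sends all frozen variables into $P$. Define $U_n$ as $B_n$, but with anchored snapshots, anchored steps, and an anchored firing of the target rule.

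\begin{lemma}\label{lem:anchor}
If $U_{n+1}=U_n$, then $B_{n+1}=B_n$.
\end{lemma}

\begin{proof}
It suffices to show that $s\in B_n$ if and only if $s$ becomes a member of $U_n$ after enlarging its instance and choosing anchors. An anchored run is a run, which gives one direction.

Conversely, take a witnessing run and pass to its last instance. Each one-shot rule fires at most once. Choose as anchors the values of the case variables in $s$ and the valuations of these firings, with $\nullv$ for rules that do not fire. A case variable that only one-shot rules modify always holds either its value in $s$ or the value of a term under one of these valuations. Hence all frozen variables take values in $P$. \qed
\end{proof}

The \emph{rows} of a snapshot are its repository tuples and its \emph{case row}, the tuple of values of the case variables. Primes refer to $s'$ below.

\begin{definition}\label{def:order}
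Let $s,s'$ be anchored snapshots with the same control state and with instances $C,C'$. We write $s\preceq s'$ if there are
\begin{compactitem}
\item an injection $\iota$ from the rows of $s$ to the rows of $s'$ that preserves relation names and the case row, and
\item a homomorphism $h$ from the substructure $E=\bigcup_r\gen{\iota(r)}$ of $C'$ to $C$,
\end{compactitem}
such that $h$ maps the anchors of $s'$ to those of $s$, maps each $\iota(r)$ to $r$, and is injective on $P'$ and on $\gen{\bar a}$ for every group $\bar a$ of every $\iota(r)$.
\end{definition}

Note that $h$ goes from the larger snapshot to the smaller one, and may identify values from different groups.

\begin{lemma}\label{lem:mono}
If $s\preceq s'$ and an anchored step leads from $s$ to $u$, then an anchored step by the same rule leads from $s'$ to some $u'$ with $u\preceq u'$. Consequently, $s\in U_n$ and $s\preceq s'$ imply $s'\in U_n$.
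\end{lemma}

\begin{proof}
Let the step use the instance $D\supseteq C$ and the valuation $\nu$. In $s'$ we select the $\iota$-images of the tuples selected in $s$.

\emph{The valuation.} For each zone $Z$ of rule variables, let $D_Z=\gen{\nu(Z)}\subseteq D$. Let $A_Z\subseteq C$ and $A'_Z\subseteq C'$ be the substructures $\gen{\cdot}$ of the values of the origin in $Z$, taken in $s$ and $s'$ respectively. If $Z$ has no origin, take $P$ and $P'$. By Definition~\ref{def:order}, $h$ restricts to an isomorphism $A'_Z\to A_Z$.

Extend $A'_Z$ by new elements to a copy $D'_Z$ of $D_Z$, and extend this isomorphism to $h_Z\colon D'_Z\to D_Z$. Use disjoint sets of new elements for different zones. Gluing yields an instance $D'=C'\cup\bigcup_Z D'_Z$. The maps $h$ and $h_Z$ agree wherever they overlap. Since all functions are unary, their union is a homomorphism, which we again call $h$.

For $x\in Z$ put $\nu'(x)=h_Z^{-1}(\nu(x))$. This gives the case variables and the selected tuples their actual values in $s'$. Since $h_Z$ maps $P'$ onto $P$, it sends frozen variables into $P'$. When a tuple $r$ of $s$ is scanned, extend $\nu$ by $v\mapsto r$ and $\nu'$ by $v\mapsto\iota(r)$. Two facts hold.
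\begin{compactenum}[(a)]
\item $h(\nu'(\tau))=\nu(\tau)$ for every term $\tau$.
\item The $\nu'$-values of a confined set of terms lie in one substructure that contains $P'$ and on which $h$ is injective.
\end{compactenum}
For (b), neutral terms take values in $P'$. The other terms all take values in one $D'_Z$, or all in $\gen{\bar a}$ for one group $\bar a$ of $\iota(r)$.

\emph{The guard.} By (a), every disequality true under $\nu$ is true under $\nu'$. By (a) and (b), a confined equality has the same truth value under both. So (E1) shows that $\nu'$ satisfies the guard. Let $u'$ be the result of firing the rule.

\emph{The effect.} The deleted tuples correspond under $\iota$. If $\iota(r)$ satisfies the overwriting condition, then so does $r$, by (a) and positivity. Hence, whenever $r$ survives, so does $\iota(r)$. In a conditional update, $r$ and $\iota(r)$ reach the same leaf, by (E3).

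Keep $\iota$ on surviving and rewritten tuples, and match the two inserted tuples and the two new case rows. By (a), $h$ maps each matched row of $u'$ to its counterpart. By (E2), (E3) and (b), $h$ is injective on $\gen{\bar a}$ for each newly written group $\bar a$ of a matched row. Thus a restriction of $h$ witnesses $u\preceq u'$.

The argument also applies to target rules, so the last assertion follows by induction on $n$. \qed
\end{proof}

\subsection{Bad Sequences of Tables}

Fix $d$ colours, each with an arity of at most $w$. A \emph{word} is a colour followed by as many pairwise distinct values as its arity. A \emph{table} is a finite multiset of words. We write $A\sqsubseteq B$ if $A$ is the image of a submultiset of $B$ under some map on values, not necessarily injective. This relation is unaffected by renaming the values of either table bijectively. A sequence of tables is \emph{bad} if $A_i\not\sqsubseteq A_j$ whenever $i<j$.

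For an ordinal $\alpha=\omega^{\alpha_1}c_1+\dots+\omega^{\alpha_p}c_p<\varepsilon_0$ in Cantor normal form, let $\norm{\alpha}=\max\{c_1,\dots,c_p,\norm{\alpha_1},\dots,\norm{\alpha_p}\}$, with $\norm{0}=0$.

\begin{lemma}\label{lem:tables}
Let $A_0,A_1,\dots$ be a bad sequence of tables, each with at most one word of arity greater than $k$. Then there are ordinals $\omega^{\omega^{k+1}}>\alpha_0>\alpha_1>\cdots$, one for each table, such that $\norm{\alpha_n}$ is bounded by a fixed elementary function of $d+w+k+\sum_{i<n}|A_i|$. In particular, the sequence is finite.
\end{lemma}

\begin{proof}
A \emph{shape} is a pair $(G,\Pi)$ of a table $G$ and a set $\Pi$ of patterns. A \emph{pattern} is a colour of arity at most $k$ whose positions hold values of $G$ or wildcards. A word \emph{matches} it if it has that colour and agrees with it outside the wildcards. A table \emph{fits} $(G,\Pi)$ if, after a bijective renaming, it equals $G\uplus A'$, where each word of $A'$ matches a pattern in $\Pi$. The \emph{rank} of the shape is $\omega^k c_k+\dots+\omega^0c_0<\omega^{k+1}$, where $c_j$ counts the patterns with $j$ wildcards.

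We claim that if $A$ and $B$ fit $(G,\Pi)$ and $A\not\sqsubseteq B$, then $B$ fits a shape $(G',\Pi')$ of smaller rank with $|G'|\le|A|$.

Write $A=G\uplus\{a_1,\dots,a_\ell\}$ and $B=G\uplus B'$, and let $a_i$ match $p_i\in\Pi$. We choose distinct occurrences $b_1,b_2,\dots$ in $B'$ greedily. Put $G_i=G\uplus\{b_1,\dots,b_{i-1}\}$. The word $b_i$ must match $p_i$, and its values at the wildcard positions must not occur in $G_i$.

Suppose that all $\ell$ choices succeed. The wildcard values of $b_1,\dots,b_\ell$ are then pairwise distinct and do not occur in $G$. Send each of them to the value at the same position of the corresponding $a_i$, and fix the values of $G$. This shows $A\sqsubseteq B$, a contradiction.

So some choice $i$ fails. Every unchosen word of $B'$ that matches $p_i$ then has a value of $G_i$ at some wildcard position. Take $G'=G_i$. Obtain $\Pi'$ by replacing $p_i$ with all patterns that arise from it by filling one wildcard with a value of $G_i$. If $p_i$ has no wildcard, it is simply removed. Then $B$ fits $(G',\Pi')$, and the rank has decreased. This proves the claim.

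We now consider shapes up to renaming, and construct finite sets $\mathcal S_n$ such that every $A_j$ with $j\ge n$ fits a member of $\mathcal S_n$. Let $\mathcal S_0$ contain all shapes with $|G|\le1$. Given $\mathcal S_n$, choose a member that $A_n$ fits, and replace it by all shapes of smaller rank with $|G|\le|A_n|$. By the claim and badness, the resulting set $\mathcal S_{n+1}$ has the required property.

Let $\alpha_n$ be the natural sum of $\omega^{\mathrm{rank}(\sigma)}$ over $\sigma\in\mathcal S_n$. These ordinals are below $\omega^{\omega^{k+1}}$ and strictly decrease. All shapes in $\mathcal S_n$ satisfy $|G|\le\gamma$, where $\gamma=1+\sum_{i<n}|A_i|$. Over $w\gamma$ values there are at most $Q=d(w\gamma+1)^w$ words and at most $Q$ patterns, hence at most $(Q+1)^\gamma2^Q$ such shapes. Therefore $\norm{\alpha_n}\le k+(Q+1)^\gamma2^Q$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:term}}

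We turn each row $r$ of an anchored snapshot $s$ into a word. Its colour records the relation name, or the control state if $r$ is the case row. It also records which equalities hold between terms over the entries of $r$, the anchors and the constants. The values of the word are the elements of $\gen{r}\setminus P$, in order of first appearance in a fixed enumeration of these terms. Let $\tab(s)$ be the resulting table.

By acyclicity, the number of colours and their arities are elementary in $N$. If the DAB has width $k$, every word except that of the case row has arity at most $k$.

We check that $\tab(s)\sqsubseteq\tab(s')$ implies $s\preceq s'$. The hypothesis provides a colour-preserving injection $\iota$ of rows and a map $h_0$ on values. Equality of colours gives, term by term, an isomorphism $h_r\colon\gen{\iota(r)}\to\gen{r}$ for each row $r$. These isomorphisms agree with each other on $P'$, and with $h_0$ outside $P'$. Their union is the homomorphism required by Definition~\ref{def:order}.

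Suppose that $B_{n+1}\ne B_n$ for all $n<L$, where $L\le\omega$. By Lemma~\ref{lem:anchor} there are $s_n\in U_{n+1}\setminus U_n$ for all $n<L$. As in Lemma~\ref{lem:small}, we can discard all but $m(n+2)$ tuples of $s_n$ and stay in $U_{n+1}$. By Lemma~\ref{lem:mono}, we also stay outside $U_n$. For $i<j$ we have $s_i\in U_j$ and $s_j\notin U_j$, so $s_i\not\preceq s_j$. The tables $\tab(s_n)$ therefore form a bad sequence of length $L$, with
\begin{equation}\label{eq:control}
|\tab(s_n)|\le m(n+2)+1 .
\end{equation}
By Lemma~\ref{lem:tables}, $L$ is finite. \qed

\subsection{The Upper Bounds}

We use the fast-growing functions $F_0(x)=x+1$, $F_{\beta+1}(x)=F_\beta^{x+1}(x)$ and $F_\lambda(x)=F_{\lambda(x)}(x)$. With the standard fundamental sequences,
\begin{equation}\label{eq:fund}
F_{\omega^{k+1}}(y)=F_{\omega^k\cdot(y+1)}(y),\qquad F_{\omega^\omega}(y)=F_{\omega^{y+1}}(y).
\end{equation}
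We need three published facts.
\begin{compactdesc}
\item[(S1)] Let $g$ be monotone with $g(x)>x$, let $\alpha<\varepsilon_0$, and let $x\ge\norm{\alpha}$. The longest sequence $\alpha>\alpha_0>\dots>\alpha_{\ell-1}$ with $\norm{\alpha_j}\le g^j(x)$ has length $\ell=g_\alpha(x)$, the Cicho\'n function. If $g$ is the successor function, then $g_{\omega^\beta}(x)+x=F_\beta(x)$ \cite[Section~3]{Schmitz14}, \cite{Schmitz16}.
\item[(S2)] Let $\omega\le\beta<\varepsilon_0$, and let $g$ and $e$ be strictly increasing elementary functions. A problem decidable in time $e(g_{\omega^\beta}(e(N)))$ belongs to $\FF_\beta$ \cite[Section~4]{Schmitz16}.
\item[(S3)] For such $\beta$, the following problem is $\FF_\beta$-hard. Given $y$ and a deterministic Minsky machine whose counters, initially zero, never sum to more than $F_\beta(y)$, decide whether it accepts \cite[Sections~2 and~4]{Schmitz16}.
\end{compactdesc}

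\inlinetitle{Upper bounds in Theorem~\ref{thm:compl}}
By~\eqref{eq:control}, the ordinals of Lemma~\ref{lem:tables} satisfy $\norm{\alpha_n}\le g(N+n)\le g^n(g(N))$, for a fixed strictly increasing elementary $g$ with $g(x)>x$ and $g(N)>k$. By (S1), the number of iterations is at most $1+g_{\omega^\beta}(g(N))$. Here $\beta=\omega^{k+1}$ for width at most $k$, and $\beta=\omega^\omega$ in general. Lemma~\ref{lem:small} and (S2) give membership in $\FF_\beta$. \qed

\inlinetitle{Proof of Proposition~\ref{prop:ack}}
Use the coarsest grouping, and compare anchored snapshots by the mere existence of a colour-preserving injection of rows. Repeat the proof of Lemma~\ref{lem:mono}, building each $h_Z$ from the isomorphism $h_r$ of the row of its origin. The $h_Z$ need not combine into one map. That was used only for unconfined disequalities and for overwriting, and neither occurs now. Every literal is evaluated within one zone. Every new row is written from one zone, so it has the colour of its counterpart. Hence Lemma~\ref{lem:tables} applies with all arities equal to $0$, and gives membership in $\FF_\omega$.

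Local multiset DABs implement counters with increment, decrement and reset (Appendix~\ref{app:bags}). Hardness therefore follows from that of reset nets~\cite{Schnoebelen10}. \qed

\section{Lower Bounds}

Fix $k,d\ge1$.

\subsection{Programming with Local DABs}\label{app:bags}

A \emph{record} consists of a label from a finite set and $k$ values of one infinite type. A \emph{program} has a nondeterministic finite control, a register holding one record, and finitely many \emph{bags}, which are multisets of records. It can
\begin{compactitem}
\item move a record from a bag to the register, blocking if the bag is empty;
\item add a copy of the register to a bag, or clear a bag;
\item test or set the label in the register, or guess one of its values;
\item check that the records in two singleton bags differ in their $i$th value, blocking otherwise.
\end{compactitem}
Guessed values need not be fresh.

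A program translates into a local DAB of width $k$ with an empty catalog. The case variables hold the register and a program counter of finite type. The process is a loop around a choice among the instructions, each guarded by the program counter. A bag is a multiset relation with an additional Boolean attribute that marks live tuples. Taking a record deletes a live tuple and assigns all case variables, as in (L2). Clearing marks all tuples as dead, as in (L3), and is followed by a task that advances the program counter. Adding a record and operating on the register are of kind (L1).

The last instruction uses a unary relation $\rel{Cmp}$ with set insertion. Load each of the two records in turn, insert its $i$th value into $\rel{Cmp}$, and put the record back. Then delete two tuples from $\rel{Cmp}$, setting the case variables to constants. This succeeds exactly when the values differ, and it leaves $\rel{Cmp}$ empty.

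Records can be parked in auxiliary bags, so we no longer mention the register. A \emph{counter} is a bag of identical records. We use three macros.
\begin{compactitem}
\item A \emph{sweep} of a bag with an action clears an auxiliary bag and moves some records into it, performing the action once for each. It then clears the original bag and moves some records back. Records may be lost, but each remaining record has undergone the action.
\item A \emph{weak copy} of a counter $n$ to $c$ clears $c$ and sweeps $n$, incrementing $c$ each time. Afterwards both are at most the old value of $n$.
\item A \emph{weak minimum} of $n$ and $c$ sweeps $n$, decrementing $c$ each time. Afterwards $n$ is at most both old values.
\end{compactitem}
A sweep can avoid all loss whenever all its actions can succeed.

\subsection{Storing Forests without Equality Tests}

A \emph{forest} is a sequence of $d+1$ ordered trees whose nodes have depth at most $k+1$, roots having depth $0$. The \emph{code} of a tree or forest lists the degrees (numbers of children) of its nodes in preorder. No code of a tree is a proper prefix of another, and the same holds for forests.

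We compare codes lexicographically. Thus trees are compared first by the degree of the root, and then by their subtrees from left to right. By induction on the height, this is a well-order. The least forest $\bot$ consists of isolated roots.

We process a forest as a stream of brackets, one opening and one closing bracket per node.

\inlinetitle{Writing}
Each node of depth $1,\dots,k$ receives a guessed value. A record \emph{of} a node $u$ of depth $i\le k$ carries in positions $1,\dots,i$ the values along the path to $u$. Its label gives the number of the tree, the depth $i$, and a kind, which is \emph{node}, \emph{index} or \emph{leaf}. In the analysis we remember for which node each record was written, even if guessed values coincide.

Let $u$ have children $u_1,\dots,u_m$. If $u$ has depth $k$, then $\enc(u)$ consists of $m$ leaf records of $u$. If $u$ has smaller depth, then $\enc(u)$ contains, for each $j$,
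\[
\text{one node record of }u_j,\qquad m-j\text{ index records of }u_j,\qquad\text{and }\enc(u_j).
\]
The encoding $\enc(t)$ of a forest is the union of those of its roots.

The writer consumes a stream and fills a bag $\rel{Out}$. For each depth up to $k$, it keeps a record of the currently open node. It also keeps a bag with a record for each child of that node opened so far, and clears this bag when the node opens. When a node of depth $i\in\{1,\dots,k\}$ opens, the writer sweeps the bag of its earlier siblings and outputs one index record for each. It then extends the record of the parent by a guessed $i$th value, outputs the node record, and adds it to the sibling bag. For a node of depth $k+1$, it outputs a leaf record of the parent.

After writing $t$ into an empty $\rel{Out}$, we have $\rel{Out}\subseteq\enc(t)$. We say that the program \emph{holds} $t$. Some execution gives $\rel{Out}=\enc(t)$ with pairwise distinct guessed values, and then the program holds $t$ \emph{exactly}.

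\inlinetitle{Reading}
The procedure $\Read(i)$ works on a bag $\rel{In}_i$ and emits the subtrees below one node of depth $i$. $\Read(k)$ takes any number of records from $\rel{In}_k$ and emits a leaf for each. For $i<k$, $\Read(i)$ clears a bag $\rel{Pool}_i$ and moves into it some node records of depth $i+1$ from $\rel{In}_i$. It then performs any number of \emph{rounds} of the following form.
\begin{compactenum}
\item Remove one record from $\rel{Pool}_i$. Clear $\rel{In}_{i+1}$ and a counter $J$.
\item Do the following any number of times. Take a record $x$ from $\rel{In}_i$. Sweep $\rel{Pool}_i$, checking that each record differs from $x$ in position $i+1$. If $x$ is an index record of depth $i+1$, increment $J$. Otherwise put $x$ into $\rel{In}_{i+1}$.
\item Sweep $\rel{Pool}_i$, decrementing $J$ for each record.
\item Emit an opening bracket, run $\Read(i+1)$, and emit a closing bracket.
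\end{compactenum}
The recursion has bounded depth and fits into the finite control.

Step~2 attributes a record to the current child by excluding all remaining children. The first wrong attribution is possible only if a child is lost from the pool. That loss lowers the degree of the parent, which outweighs any gain in its subtrees.

\begin{lemma}\label{lem:read}
Let $u$ have depth $i\le k$, and let $\Read(i)$ start with $\rel{In}_i\subseteq\enc(u)$. The tree formed by the emitted subtrees is at most the tree rooted at $u$. If the two are equal, then initially $\rel{In}_i=\enc(u)$. Conversely, if $\rel{In}_i=\enc(u)$ and the guessed values are pairwise distinct, some execution achieves equality.
\end{lemma}

\begin{proof}
We use downward induction on $i$. The case $i=k$ is immediate. Let $i<k$, and let $u$ have children $u_1,\dots,u_m$. Each round removes a record from the pool, so there are at most $m$ rounds. If there are fewer, the emitted tree is strictly smaller.

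Suppose that there are $m$ rounds. Then all $m$ node records entered the pool, and no sweep lost any. We prove the following by induction on $j$. If the first $j-1$ emitted subtrees are those at $u_1,\dots,u_{j-1}$, then round $j$
\begin{compactitem}
\item removes $u_j$ from the pool and takes all $m-j$ index records of $u_j$ from $\rel{In}_i$;
\item emits a subtree at most that at $u_j$, with equality only if it takes all of $\enc(u_j)$ from $\rel{In}_i$.
\end{compactitem}
By the hypothesis on the earlier rounds, no record of $u_1,\dots,u_{j-1}$ or of their descendants remains in $\rel{In}_i$, and round $j$ removes some $u_c$ with $c\ge j$. The other $m-j$ children stay in the pool throughout the round. Their records, and those of their descendants, fail the check in step~2. So step~2 accepts only index records of $u_c$ and records from $\enc(u_c)$.

After step~2 we thus have $J\le m-c$, whereas step~3 needs $J\ge m-j$. Hence $c=j$, and all index records of $u_j$ were taken. Moreover $\rel{In}_{i+1}\subseteq\enc(u_j)$, so the second item follows from the lemma for $i+1$. This completes the induction on $j$ and proves the first two assertions.

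For the converse, remove $u_j$ in round $j$, take precisely its index records and $\enc(u_j)$, and lose nothing. All checks succeed, because siblings have distinct values. \qed
\end{proof}

A \emph{pass} moves some records of $\rel{Out}$ to a cleared bag $\rel{Old}$, and clears $\rel{Out}$. For each tree number in turn, it clears $\rel{In}_0$, moves some records with that number from $\rel{Old}$ to $\rel{In}_0$, and runs $\Read(0)$ between the brackets of a root. The emitted stream is processed by the finite control, with the help of counters, and the result is fed to the writer. By Lemma~\ref{lem:read}, a program that holds $t$ reads some forest $t'\le t$. If it holds $t$ exactly, it can read $t$.

\subsection{Computing a Budget and Its Inverse}

Let $T_n$ be the finite set of forests with all degrees at most $n$. Define
\[
\Phi(t,n)=n+\max\{\ell\mid t>s_0>\dots>s_{\ell-1}\text{ for some }s_j\in T_{n+j}\}.
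\]
The maximum exists by K\H{o}nig's lemma. The function $\Phi$ is monotone in both arguments, and
\begin{equation}\label{eq:phi}
\Phi(t,n)=\max\bigl(\{n\}\cup\{\Phi(s,n+1)\mid s\in T_n,\ s<t\}\bigr).
\end{equation}
In particular, $\Phi(\bot,n)=n$. A \emph{configuration} $(t,n)$ consists of the forest held and the value of a \emph{budget} counter. We define two operations, each using one pass. Both guess a node $v$ of depth at most $k$ in the forest being read, and copy the stream up to the opening of $v$. The \emph{later subtrees} are those rooted at the children of $v$, at the right siblings of $v$ and of its ancestors, and at the later roots.

\begin{compactitem}
\item $\Down$ drops the first child of $v$ together with its subtree, and blocks if there is none. It replaces every other later subtree by an arbitrary tree of admissible height. For each written node of depth $i\le k$, it weakly copies the budget to a counter $c_i$, and decrements $c_i$ for each child written. Finally it increments the budget.
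\item $\Up$ first decrements the budget. It replaces every later subtree by a single node, and gives $v$ one additional child, which is a leaf. For each node of depth $i\le k$ that it reads after $v$ in preorder, it counts the children in $c_i$, and then replaces the budget by its weak minimum with $c_i$.
\end{compactitem}

\begin{lemma}\label{lem:updown}
No execution of $\Down$ or $\Up$ increases $\Phi$. Moreover, for every $t\in T_n$ with $t\ne\bot$, there is $s\in T_n$ with $s<t$ such that $\Down$ can lead from $(t,n)$ to $(s,n+1)$ and $\Up$ can lead back, all forests being held exactly.
\end{lemma}

\begin{proof}
From $(t,n)$, $\Down$ reads some $t'\le t$. It writes a forest $s\in T_n$ whose code agrees with that of $t'$ before $v$ and is smaller at $v$. So $s<t$. The new budget is at most $n+1$, and~\eqref{eq:phi} applies.

From $(s,n+1)$, $\Up$ reads some $s'\le s$ and ends in some $(t,n')$ with $n'\le n$. The code of $t$ agrees with that of $s'$ before $v$, is larger by one at $v$, and is zero afterwards. Every node of $s'$ after $v$ of depth at most $k$ has degree at least $n'$.

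Suppose that $s'<r<t$. The code of $r$ shares the common prefix of $s'$ and $t$. Its next entry is that of $s'$, since otherwise $r\ge t$. So $r$ first exceeds $s'$ at a node after $v$. The preceding entries determine the depth of this node, which is at most $k$ because the node has a child in $r$. Its degree in $r$ therefore exceeds $n'$, and $r\notin T_{n'}$. Thus every $r\in T_{n'}$ below $t$ satisfies $r\le s'\le s$. By~\eqref{eq:phi} and monotonicity, $\Phi(t,n')\le\Phi(s,n+1)$.

For the last assertion, let $v$ be the last node of $t$ in preorder with positive degree. Let $s$ agree with $t$ before $v$, have one child fewer at $v$, and have degree $n$ at all later nodes of depth at most $k$. Lossless executions that choose $v$ and guess distinct values do what is required. \qed
\end{proof}

Let $t_0$ be the forest whose first root has a single child, a leaf, and whose other roots are isolated. Put $x=k+d$ and $n_0=x+1$.

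\begin{lemma}\label{lem:large}
$\Phi(t_0,n_0)>F_{\omega^k\cdot d}(x)$.
\end{lemma}

\begin{proof}
Let $\theta_i=\omega^{\omega^i}$, so that $\theta_{i+1}=\theta_i^{\,\omega}$. We map ordinals below $\theta_i$ to trees of height at most $i+1$. For $c<\omega$, let $E_0(c)$ be a node with $c$ leaves as children. Write $\alpha<\theta_{i+1}$ as $\theta_i^{\,p-1}\delta_1+\dots+\theta_i^{\,0}\delta_p$, with all $\delta_j<\theta_i$ and $\delta_1\ne0$, taking $p=0$ for $\alpha=0$. Let $E_{i+1}(\alpha)$ be a node with subtrees $E_i(\delta_1),\dots,E_i(\delta_p)$.

By induction these maps are strictly increasing. Since $p-1\le\norm{\alpha}$ and $\norm{\delta_j}\le\norm{\alpha}$, all degrees in the image of $\alpha$ are at most $\norm{\alpha}+1$.

An ordinal $\alpha<\theta_k^{\,d}=\omega^{\omega^k\cdot d}$ has $d$ digits in base $\theta_k$, leading zeros included. Map it to the forest formed by an isolated root and the $E_k$-images of these digits. This map is strictly increasing, and its values lie below $t_0$.

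By (S1) for the successor function, there is a descending sequence of length $F_{\omega^k\cdot d}(x)-x$ below $\theta_k^{\,d}$ whose $j$th member has norm at most $x+j$. The image of that member lies in $T_{n_0+j}$. The bound follows from the definition of $\Phi$. \qed
\end{proof}

\subsection{The Reduction}

Take an instance of (S3), with $y\ge1$, and put $d=y+1$. For $\beta=\omega^{k+1}$ use the given $k$, and for $\beta=\omega^\omega$ use $k=y$. By~\eqref{eq:fund} and Lemma~\ref{lem:large}, $\Phi(t_0,n_0)\ge F_\beta(y)$. The program, which can be constructed in elementary time, works as follows.
\begin{compactenum}
\item Write $t_0$ and set the budget to $n_0$. Apply $\Down$ any number of times. Then clear $\rel{Out}$ and write $\bot$.
\item Simulate the Minsky machine. An increment takes one unit from the budget, a decrement returns one, and a zero test clears the tested counter. On acceptance, move any number of units from the machine counters back to the budget.
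\item Apply $\Up$ any number of times.
\item Check in one pass that the forest read is $t_0$. Decrement the budget $n_0$ times, and enter a final state.
\end{compactenum}
The property says that the program counter is final. It is separated.

Suppose that the final state is reached. Let $n_1$ and $n_2$ be the budgets before and after phase~2, and let $(t,n)$ be the configuration after phase~3. Phase~4 ensures $t\ge t_0$ and $n\ge n_0$. By Lemma~\ref{lem:updown},
\[
\Phi(t_0,n_0)\le\Phi(t,n)\le\Phi(\bot,n_2)=n_2\le n_1\le\Phi(t_0,n_0).
\]
So $n_1=n_2$, and no zero test cleared a nonzero counter. The simulation was therefore faithful, and the machine accepts.

Conversely, suppose that the machine accepts. Since $t_0\in T_{n_0}$ and the order is well-founded, the exact $\Down$ steps of Lemma~\ref{lem:updown} lead from $(t_0,n_0)$ to some $(\bot,n_1)$. Exact $\Up$ steps lead back, so $n_1\ge\Phi(t_0,n_0)\ge F_\beta(y)$. This budget suffices for a faithful simulation, after which the program can return to $(t_0,n_0)$ and pass the final check.

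It remains to treat the case where all relations use set insertion. Give each bag relation one more attribute of infinite type, declare it the key, and guess its value at every insertion. With distinct guesses, every run of the original DAB is reproduced. Conversely, a collision only removes a tuple from a bag relation, and surplus tuples in those relations never disable a step. So every new run is matched by an original one. The new DAB is local and has width $k+1$. This completes the proof of Theorem~\ref{thm:compl}. \qed

\section{Proof of Proposition~\ref{prop:undec}}\label{app:undec}

We simulate a two-counter machine with one binary relation $\rel{Next}$ and a program counter of finite type. The only task that reads $\rel{Next}$ is a \emph{load}. It copies some tuple into two case variables $\mathbf a,\mathbf b$, advances the program counter, and preserves the other case variables. A case variable $\mathbf x$ moves forward by a load, the test $\mathbf x=\mathbf a$, and the assignment of $\mathbf b$ to $\mathbf x$. It moves backward symmetrically.

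A first phase maintains the invariant that $\rel{Next}$ is a simple path from a constant $o$ to the value of a case variable $\mathbf{last}$, initially set to $o$. To extend the path, the process guesses a value $\mathbf z$. It walks from $o$ to $\mathbf{last}$ and checks that every visited value, including both ends, differs from $\mathbf z$. By the invariant, this walk visits the whole path. The process then inserts $(\mathbf{last},\mathbf z)$ and sets $\mathbf{last}$ to $\mathbf z$.

In a second phase, two case variables start at $o$ and represent the counters by their positions on the path. Increments and decrements are moves, and a zero test is a comparison with $o$. The simulation is faithful unless it blocks, and the path can be made arbitrarily long. So the halting state is reachable exactly when the machine halts.

There is no conditional update, so (E3) holds. With singleton groups, (E2) holds, since each term has at most one variable. With the coarsest grouping, (E1) holds, since no guard relates a selected tuple to a case variable. Hence dropping either condition admits this DAB. \qed

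The load can be written with a separated precondition whose part $\chi$ copies the old case values into answer variables, and with an effect that assigns all case variables. All other tasks are of kind (L1). This shows why the second sentence of (L2) is needed.

\end{document}
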